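\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Memory and recall needed for approximate perfect equilibria in non-stationary mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field games with $N_x\ge2$ private types, $N_a\ge2$ actions and discount factor $\delta<1$, without public randomization. Rewards lie in $[0,1]$, and rewards and transitions are continuous in the population state. A symmetric strategy may use the player's current type, the last $m$ population states, and a public memory with $M$ states. We show that the least attainable regret, in the worst case over games, is of order $\delta^mM^{-1/D}$ in three regimes. With two types, $D=\min\{1,\log(2N_a-1)/\log(1/\delta)\}$. With more types, $D=N_x-1$ if $\delta\ge1/N_a$, and $D=N_x-2$ if $\delta$ is below an explicit threshold. For the remaining discount factors we give upper and lower exponents in $[N_x-2,N_x-1]$. The games in the lower bound depend on $m$ and $M$ and have population-dependent transitions. The case $m=M=1$ gives a game with two types and two actions in which every symmetric Markov strategy has regret bounded away from zero. This disproves an existence theorem of Vasal (2019).
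\end{abstract}

\section{Introduction}
Large populations of vehicles, generators or network nodes are most easily run on simple feedback rules, in which each unit looks at its own condition and at a broadcast summary of the population. When the units are selfish, such a rule is useful only if nobody gains much by abandoning it. In this paper, we ask how much of the past has to be broadcast for this to be possible.

In dynamic games~\cite{Sh53}, equilibria that use only the current state are called Markov perfect equilibria (MPE)~\cite{MaTi01}. With a continuum of states they may not exist. Peleg and Yaari in~\cite{PeYa73} show this for a consumer with changing tastes, Santos in~\cite{Sa02} for competitive economies, and Levy in~\cite{Le13} for stochastic games with deterministic transitions. The usual remedy is to remember a promised continuation value, following Abreu, Pearce and Stacchetti~\cite{APS90}. Kalai and Stanford in~\cite{KaSt88} round continuation values to obtain approximate equilibria of repeated games that are played by finite automata. Berg and Kitti in~\cite{BeKi19} study the fractal dimension of equilibrium payoff sets of repeated games. Bounds on public memory in zero-sum stochastic games are given in~\cite{HIN25}.

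In mean-field games~\cite{JoRo88,HMC06,LaLi07} the state is the distribution of types, which ranges over a continuum even if there are only two types. Under continuity assumptions, an equilibrium exists from each initial distribution~\cite{SBR18,DGG19}. Vasal in~\cite{Va19} characterizes MPE by a backward recursion, and states in his Theorem~5 that the recursion is solvable whenever rewards and transitions are continuous. Later existence results assume more. Perrin et al.\ in~\cite{Pe22} require a unique equilibrium flow from each initial distribution. H\"ofer, Soner and Y{\i}lmaz in~\cite{HSY25} require strongly convex costs and a short horizon. Without uniqueness, Iseri and Zhang in~\cite{IsZh21} prove a dynamic programming principle for the set of equilibrium values. We know of no earlier bounds on the memory that equilibria of these games need.

To see the difficulty, consider two populations that start differently and later reach the same distribution. Their members took their earlier decisions expecting different futures. Both futures may be equilibria, but a Markov rule can deliver only one of them.

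We measure the cost of such forgetting for games with $N_x$ types, $N_a$ actions, continuous data, rewards in $[0,1]$ and discount factor $\delta<1$. Strategies are symmetric and use the current type, the last $m$ population states, and a deterministic public memory with $M$ states. We prove that the least attainable regret, in the worst case over games, lies between $c\,\delta^mM^{-1/D_-}$ and $C\delta^mM^{-1/D_+}$ for explicit exponents $D_\pm$. (At one critical $\delta$, the exponent $D_+$ must be increased by an arbitrarily small amount.) The exponents coincide in the following cases, where the bounds are therefore sharp up to constants depending on $N_x,N_a,\delta$.
\begin{center}
\begin{tabular}{lll}
\hline
Types & Discount factor & $D_-=D_+$\\
\hline
$N_x=2$ & $0<\delta<1$ & $\min\{1,\log(2N_a-1)/\log(1/\delta)\}$\\
$N_x\ge3$ & $1/N_a\le\delta<1$ & $N_x-1$\\
$N_x\ge3$ & $\delta^{N_x-2}\big(N_a^{N_x}-(N_a-1)^{N_x}\big)<1$ & $N_x-2$\\
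\hline
\end{tabular}
\end{center}
In particular, the rate is determined for all $N_x,N_a\ge2$ when $\delta\ge1/2$. Taking $m=M=1$ shows that Theorem~5 of~\cite{Va19} is false, even for approximate equilibria.

Our upper bound starts from the rounding idea of~\cite{KaSt88}, which alone would give $M^{-1/(N_x-1)}$. We gain the factor $\delta^m$ by replanning consistently with the recalled states. We improve the exponent by bounding the size of the set of equilibrium values, with the help of a region count from~\cite{MRZ22}. Our lower bound uses the conflict between merging histories that is familiar from~\cite{PeYa73}. Having many equilibria is not enough for it, since a strategy needs to play only one. The main work is to make each of many continuation values unavoidable from some initial state, while all these plays pass through exactly the same $m$ population states, even when players optimize only approximately.

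Section~\ref{sec:model} sets up the model. Section~\ref{sec:method} gives the construction and its converse. Section~\ref{sec:exist} treats existence of MPE, Section~\ref{sec:example} evaluates the bounds in small cases, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\subsection{Notation}
We write $z_{s:t}=(z_s,\dots,z_t)$. The set of probability vectors on a finite set $S$ is $\cP(S)$, and $\one_x$ is the unit mass at $x$. For a vector $v$, $\|v\|$ is the maximum norm and $\spn(v)=\max_xv(x)-\min_xv(x)$ is the span seminorm. We put $s^+=\max\{s,0\}$, and $\clip$ is coordinatewise projection on $[-1,1]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N_x,N_a,\delta$ and may change from line to line.

\section{Model and Background}\label{sec:model}
We use the infinite-population model of~\cite{Va19}. The types are $\cX=\{0,\dots,d\}$ with $d=N_x-1\ge1$, the actions are $\cA=\{0,\dots,N_a-1\}$ with $N_a\ge2$, and the population states are $\cZ=\cP(\cX)$. A player of type $x$ who takes action $a$ in population state $z$ earns $R(x,a,z)$ and draws her next type from $Q(\cdot|x,a,z)$. Rewards are discounted by $\delta\in(0,1)$ over a horizon $T\le\infty$. Throughout, a \emph{game} satisfies the following assumption of~\cite{Va19}, with rewards normalized.

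\begin{assumption}[A1]
$R$ and $Q$ are continuous in $z$, and $0\le R\le1$.
\end{assumption}

A \emph{prescription} is a map $\gamma:\cX\to\cP(\cA)$. If everybody uses it, the population moves from $z$ to
\[
\phi(z,\gamma)=\sum_{x,a}z(x)\gamma(a|x)Q(\cdot|x,a,z).
\]
To treat all horizons together, we let play continue forever, with reward $R_t=R$ for $t\le T$ and $R_t=0$ afterwards. For $v\in\R^{\cX}$ put
\[
q_t(x,a;z,v)=R_t(x,a,z)+\delta\sum_{x'}Q(x'|x,a,z)v(x'),\qquad (H_{t,z}v)(x)=\max_aq_t(x,a;z,v).
\]
A prescription is \emph{greedy} for $v$ at $(t,z)$ if each type uses only maximizing actions. The operator $H_{t,z}$ is monotone, and adding a constant to $v$ adds $\delta$ times that constant to $H_{t,z}v$. Hence
\begin{equation}\label{eq:contr}
\spn(H_{t,z}v-H_{t,z}v')\le\delta\spn(v-v').
\end{equation}
A single player does not affect the population. Her optimal reward-to-go against a flow $p=(p_n)_{n\ge t}$ of population states, over all behavioral strategies, is therefore the bounded solution of $V^p_n=H_{n,p_n}V^p_{n+1}$.

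We call $p$ an \emph{equilibrium flow} if, for each $n\ge t$, $p_{n+1}=\phi(p_n,\gamma_n)$ for some $\gamma_n$ that is greedy for $V^p_{n+1}$ at $(n,p_n)$. Tails of equilibrium flows are equilibrium flows. It is well known that one starts from every $(t,z)$; compare~\cite{JoRo88,SBR18,DGG19}. Indeed, assign to a sequence of prescriptions the set of sequences that are greedy along the flow it generates. This correspondence has nonempty convex values and a closed graph in the product topology, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem. Thus the \emph{value set}
\[
\cV_t(z)=\{V^p_t:\ p\text{ is an equilibrium flow with }p_t=z\}
\]
is nonempty.

\subsection{Solution concept: approximate perfect equilibrium with bounded memory}
Fix integers $m,M\ge1$. The \emph{window} at time $t$ is $o_t=z_{\max\{1,t-m+1\}:t}$. An \emph{$(m,M)$-strategy} $\sigma$ keeps a public memory state $s_t\in\{1,\dots,M\}$ and issues prescriptions by
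\[
s_1=U_0(z_1),\qquad \gamma_t=\theta_t[s_t,o_t],\qquad s_{t+1}=U_t(s_t,o_t,z_{t+1}).
\]
The maps $\theta_t,U_t$ are deterministic and otherwise arbitrary. The strategy is \emph{time-homogeneous} if they do not depend on $t\ge1$. The $(1,1)$-strategies are the symmetric Markov strategies of~\cite{Va19}.

After any history $z_{1:t}\in\cZ^t$, on or off the path of play, $\sigma$ generates a continuation flow. Along it, let $V_n$ be the optimal reward-to-go and $W_n$ the reward-to-go from obeying $\sigma$. The \emph{regret} and the \emph{exploitability} of $\sigma$ are
\[
\Reg(\sigma)=\sup_{t,z_{1:t},x}\big(V_t(x)-W_t(x)\big),\qquad
\Expl(\sigma)=\sup_{z_1}\sum_xz_1(x)\big(V_1(x)-W_1(x)\big).
\]
We have $\Expl(\sigma)\le\Reg(\sigma)$. A symmetric MPE is a $(1,1)$-strategy with zero regret. Exploitability is the weaker criterion used for learning in~\cite{Pe22}.

The \emph{one-step loss} is $g_n(x)=V_n(x)-\sum_a\gamma_n(a|x)q_n(x,a;z_n,V_{n+1})\ge0$. Subtracting the recursions for $V$ and $W$ gives
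\begin{equation}\label{eq:loss}
V_t(x)-W_t(x)=\mathbb{E}^\sigma\Big[\sum_{n\ge t}\delta^{n-t}g_n(X_n)\,\Big|\,X_t=x\Big].
\end{equation}

\section{A methodology to construct bounded-memory equilibria}\label{sec:method}
Let $b=2N_a-1$ if $d=1$, and $b=N_a$ if $d\ge2$. Our exponents are defined by
\begin{equation}\label{eq:D}
B_-=b^d,\quad B_+=N_a^{N_x}-(N_a-1)^{N_x},\quad
D_\pm=\min\Big\{d,\ \max\Big\{d-1,\frac{\log B_\pm}{\log(1/\delta)}\Big\}\Big\}.
\end{equation}

\subsection{Forward recursive construction}
A \emph{labeling of resolution $\eta\ge0$} is a family of maps $\lambda_{t,z}:\cV_t(z)\to\{1,\dots,M\}$ such that $\lambda_{t,z}(v)=\lambda_{t,z}(v')$ implies $\spn(v-v')\le\eta$. Given one, we build a strategy as follows.
\begin{enumerate}
\item An equilibrium flow $p$ \emph{fits} $(t,s,o)$ to depth $j\ge1$ if $p_{t-j+1:t}$ equals the last $j$ entries of $o$ and $\lambda_{t,p_t}(V^p_t)=s$. For each triple that some flow fits, fix a flow of maximal depth and call it the \emph{plan} of the triple.
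\item Let $s_1$ be a fixed element of the range of $\lambda_{1,z_1}$. Let $p$ be the plan of $(t,s_t,o_t)$. If $z_{t+1}=p_{t+1}$, set $s_{t+1}=\lambda_{t+1,z_{t+1}}(V^p_{t+1})$. Otherwise let $s_{t+1}$ be a fixed element of the range of $\lambda_{t+1,z_{t+1}}$. In this way every history has a plan.
\item Let $\theta_t[s_t,o_t]$ be a prescription that is greedy for $V^p_{t+1}$ and moves $z_t$ to $p_{t+1}$.
\item Steps 1--3 determine the continuation flow, and hence $V_{t+1}$, from $(t,s_t,o_t)$. For types with $z_t(x)=0$, replace the prescription by an action that is greedy for $V_{t+1}$. This changes no flow.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Given a labeling of resolution $\eta$, the $(m,M)$-strategy constructed above satisfies $\Reg(\sigma)\le\delta^m\eta/(1-\delta)^2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{The size of the value sets}
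Modulo constants, $\cV_t(z)$ lies in a space of dimension $d$, but it cannot always fill that space. If some type is indifferent between two distinct options, the next value lies on one of finitely many hyperplanes. If no type is indifferent, the next population state is one of at most $B_+$ points. These two cases give the two terms of the maximum in~\eqref{eq:D}.

\begin{theorem}\label{thm:cover}
Suppose $B_+\delta^{d-1}\ne1$. For every game, every $T\le\infty$ and every $M$, there is a labeling of resolution at most $CM^{-1/D_+}$. Hence for every $m$ there is an $(m,M)$-strategy, time-homogeneous if $T=\infty$, with
\[
\Reg(\sigma)\le C\delta^mM^{-1/D_+}.
\]
If $B_+\delta^{d-1}=1$, the same holds with any $D>d-1$ in place of $D_+$ and with $C$ depending also on $D$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

\subsection{Converse}
The next theorem applies to all $(m,M)$-strategies, including those that depend on time.

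\begin{theorem}[Converse]\label{thm:lower}
Let $N_x,N_a\ge2$, $\delta\in(0,1)$ and $m,M\ge1$. There are games $\mathbb{G}$ and $\mathbb{G}'$ such that, for every horizon with $m+3+\log_2M\le T\le\infty$, every $(m,M)$-strategy satisfies
\[
\Reg(\sigma)\ge c\,\delta^mM^{-1/D_-}\ \text{ in }\mathbb{G},\qquad
\Expl(\sigma)\ge\frac{c\,\delta^mM^{-1/D_-}}{m+\log_2M}\ \text{ in }\mathbb{G}'.
\]
In both games $R$ and $Q$ are Lipschitz in $z$. The games and their Lipschitz constants may depend on $m$ and $M$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:staged}--\ref{app:endings}.
\end{IEEEproof}

Let $\varepsilon^*(m,M)$ be the supremum, over infinite-horizon games with given $N_x,N_a,\delta$, of the infimum of $\Reg(\sigma)$ over $(m,M)$-strategies.

\begin{corollary}
In each case of the table in the Introduction, with $D$ the exponent listed there,
\[
c\,\delta^mM^{-1/D}\le\varepsilon^*(m,M)\le C\delta^mM^{-1/D}\qquad\text{for all }m,M\ge1.
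\]
For all $N_x,N_a\ge2$ and $\delta\in(0,1)$, we have $c\,\delta^m\le\varepsilon^*(m,1)\le C\delta^m$.
\end{corollary}
\begin{IEEEproof}
Note that $B_-\le B_+$. If $d=1$, then $B_-=B_+=2N_a-1$. If $d\ge2$ and $\delta\ge1/N_a$, then $B_-\delta^d\ge1$, so $D_\pm=d$. If $B_+\delta^{d-1}<1$, then $D_\pm=d-1$. In all three cases $B_+\delta^{d-1}\ne1$, and Theorems~\ref{thm:cover} and~\ref{thm:lower} apply. For $M=1$ the exponents play no role.
\end{IEEEproof}

In the remaining cases $\delta<1/N_a$. Since $B_+\le N_xN_a^d$, we still have $D_+-D_-\le\min\{1,\log N_x/\log N_a\}$.

\section{Existence}\label{sec:exist}
We now return to exact equilibria.

\begin{corollary}
For every $\delta\in(0,1)$ there is a game with two types, two actions and Lipschitz $R,Q$ in which, for all $4\le T\le\infty$, every symmetric Markov strategy has exploitability at least $c>0$. In this game the backward recursion (10)--(11) of~\cite{Va19} cannot be completed for any finite $T\ge4$, and equation (14) of~\cite{Va19} has no bounded solution.
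\end{corollary}
\begin{IEEEproof}
Take $\mathbb{G}'$ with $m=M=1$. By Theorems~1 and~3 of~\cite{Va19}, a bounded solution of those equations defines a symmetric MPE, whose exploitability is zero.
\end{IEEEproof}

Thus (A1) does not imply existence of MPE. The proof of Theorem~5 in~\cite{Va19} appeals to~\cite{DGG19}, which supplies an equilibrium flow for each initial state separately. These flows cannot always be chosen to agree after they meet.

In the other direction, suppose each value set has at most $M$ elements modulo constants. Then Theorem~\ref{thm:upper} with $\eta=0$ gives a $(1,M)$-strategy with zero regret. For $M=1$ this recovers, under (A1), the existence result of~\cite{Pe22}.

\section{Example: two actions}\label{sec:example}
Consider games with two types and two actions, which is the size of the malware model in~\cite{Va19}. In the worst case over this class, up to constant factors,
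\[
\varepsilon^*(m,M)\asymp
\begin{cases}
\delta^m/M,&\delta\ge1/3,\\
\delta^{\,m+\log_3M},&\delta\le1/3.
\end{cases}
\]
For $\delta\le1/3$, one more recalled population state improves the rate exactly as much as one more ternary digit of memory. For $\delta=0.9$, one bit of memory is worth about $6.6$ recalled states, although each of them is a real number known exactly.

With three types and two actions, $B_-=4$ and $B_+=7$. The exponent is $1$ for $\delta<1/7$ and $2$ for $\delta\ge1/2$. For $1/4<\delta<1/\sqrt7$, both $D_-$ and $D_+$ lie strictly between $1$ and $2$.

\section{Conclusion}\label{sec:concl}
We have bounded the regret caused by limited memory and recall in discounted mean-field games with continuous data. The bounds match up to constants for two types, for $\delta\ge1/N_a$, and for small $\delta$. We have not determined the exponent for $N_x\ge3$ and $B_+^{-1/(N_x-2)}\le\delta<1/N_a$. Our lower bound uses transitions that depend on the population, and it does not cover strategies that use public randomization or a player's own past types.

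\appendices

\section{}\label{app:upper}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Fix a history $z_{1:t}$ and its continuation flow. By~\eqref{eq:loss}, it suffices to show that $g_t(x)\le\delta^m\eta/(1-\delta)$. By Step 4 we may assume $z_t(x)>0$. For $n\ge t$, let $p^n$ be the plan at time $n$ and write $v^n_k=V^{p^n}_k$. By Step 3, $p^n_{n+1}=z_{n+1}$.

Put $e_n=\spn(v^n_{n+1}-V_{n+1})$. The vectors $v^n_{n+1}$ and $v^{n+1}_{n+1}$ both lie in $\cV_{n+1}(z_{n+1})$ and have label $s_{n+1}$. With~\eqref{eq:contr}, this gives
\[
e_n\le\eta+\spn(v^{n+1}_{n+1}-V_{n+1})\le\eta+\delta e_{n+1}.
\]
The sequence $(e_n)$ is bounded, so $e_n\le\eta/(1-\delta)$.

If $p^n$ has depth $j$, then it fits $(n+1,s_{n+1},o_{n+1})$ to depth $\min\{j+1,m\}$. Hence the plan at time $n=t+m-1$ has depth $m$, and it agrees with the actual flow at times $t,\dots,t+m$. Let $v=v^n_{t+1}$ for this $n$. Applying~\eqref{eq:contr} $m-1$ times,
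\begin{equation}\label{eq:close}
\spn(v-V_{t+1})\le\delta^{m-1}\eta/(1-\delta).
\end{equation}

The actual prescription $\gamma_t$ came from the earlier plan $p^t$, but we claim that it is also greedy for $v$ on the support of $z_t$. Since $p^n$ is an equilibrium flow, some $\gamma'$ is greedy for $v$ and moves $z_t$ to $z_{t+1}$. For any $\gamma$ that moves $z_t$ to $z_{t+1}$ and any vector $v'$,
\begin{equation}\label{eq:avg}
\sum_{x,a}z_t(x)\gamma(a|x)q_t(x,a;z_t,v')=\bar R(\gamma)+\delta\sum_xz_{t+1}(x)v'(x),
\end{equation}
where $\bar R(\gamma)$ is the average current reward. As $\gamma_t$ is greedy for $v^t_{t+1}$ on the support of $z_t$, taking $v'=v^t_{t+1}$ gives $\bar R(\gamma_t)\ge\bar R(\gamma')$. Now take $v'=v$. The left side of~\eqref{eq:avg} for $\gamma_t$ is at least that for $\gamma'$, which equals $\sum_xz_t(x)(H_{t,z_t}v)(x)$. This proves the claim.

Consequently, if $\gamma_t(a|x)>0$ and $a'$ is any action,
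\[
q_t(x,a';z_t,V_{t+1})-q_t(x,a;z_t,V_{t+1})\le\delta\spn(V_{t+1}-v).
\]
The bound on $g_t(x)$ follows from~\eqref{eq:close}.
\end{IEEEproof}

\section{}\label{app:cover}
We use the following result of Mont\'ufar, Ren and Zhang~\cite[Theorem 3.6]{MRZ22}. A map $\R^n\to\R^l$, each of whose coordinates is a maximum of $k$ affine functions, has at most $\sum_{j=0}^n\binom lj(k-1)^j$ linear regions. For $n=d$, $l=d+1$ and $k=N_a$, this number is $B_+$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cover}]
Work modulo constant vectors, in the $d$-dimensional space normed by $\spn$. Let $N(\eta)$ be the least number such that every $\cV_t(z)$ can be covered by $N(\eta)$ sets of diameter at most $\eta$. Put $\eta_0=2/(1-\delta)$. All values lie in a ball of diameter $\eta_0$. Hence $N(\eta)=1$ for $\eta\ge\eta_0$, and $N(\eta)\le C\eta^{-d}$ for $\eta<\eta_0$.

Fix $(t,z)$. For each type $x$, identify two actions if their affine functions $q_t(x,a;z,\cdot)$ coincide; such actions have the same transition law. Call $v$ \emph{regular} if each type then has a unique maximizing action. The vectors that are not regular lie in at most $N_xN_a^2$ hyperplanes. Regular vectors with different profiles of maximizers lie in different linear regions of $H_{t,z}$ restricted to $\{v(0)=0\}$, so at most $B_+$ profiles occur.

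Every element of $\cV_t(z)$ equals $H_{t,z}v$, where $v\in\cV_{t+1}(\phi(z,\gamma))$ and $\gamma$ is greedy for $v$. If $v$ is regular, it therefore belongs to one of at most $B_+$ value sets. Otherwise it belongs to a bounded part of one of the hyperplanes. Cover these sets at diameter $\eta/\delta$ and apply~\eqref{eq:contr}. For $\eta<\eta_0$ this gives
\[
N(\eta)\le B_+N(\eta/\delta)+C\eta^{-(d-1)}.
\]
Let $n$ be the least integer with $\eta\delta^{-n}\ge\eta_0$, so that $\delta^n$ is comparable to $\eta$. Iterating,
\[
N(\eta)\le B_+^n+C\eta^{-(d-1)}\sum_{j<n}(B_+\delta^{d-1})^j.
\]
The right side is at most $C\eta^{-(d-1)}$ if $B_+\delta^{d-1}<1$. It is at most $CB_+^n\le C\eta^{-\log B_+/\log(1/\delta)}$ if $B_+\delta^{d-1}>1$. In the case of equality it is at most $C(1+n)\eta^{-(d-1)}$, which is $O(\eta^{-D})$ for each $D>d-1$.

Thus $N(\eta)\le C\eta^{-D_+}$ for $\eta<\eta_0$, with $D$ in place of $D_+$ in the case of equality. For $\eta=\min\{\eta_0,(C/M)^{1/D_+}\}$ we get $N(\eta)\le M$. Label each value by a covering set that contains it, and apply Theorem~\ref{thm:upper}. If $T=\infty$, equilibrium flows are invariant under time shifts, so labels, plans and prescriptions can be chosen independently of $t$.
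\end{IEEEproof}

\section{}\label{app:staged}
In this appendix we build games in which the population state stores a stage number $t\in\{1,\dots,L\}$ and a \emph{register} $w\in[-K,K]^d$. Put
\[
K=8N_a,\qquad\alpha=\frac1{100N_a},\qquad\kappa=\frac{\alpha}{3dKN_x}.
\]
Fix \emph{weights} $\omega_1\ge\dots\ge\omega_L>0$ with $\sum_t\omega_t\le1$, and let $\beta_t=\kappa\omega_t$ and $\pi_t=1-\omega_t/4$. Define the population state $\zeta_t(w)$ by
\[
\zeta_t(w)(k)=\frac1{N_x}+2K\sum_{j<t}\beta_j+\frac{\beta_tw_k}{N_x},\qquad k=1,\dots,d,
\]
with the remaining mass on type $0$. The \emph{cells} $\zeta_t([-K,K]^d)$ are pairwise disjoint, and
\begin{equation}\label{eq:cells}
|N_x\zeta_t(w)(x)-1|\le\alpha\quad(x\in\cX),\qquad\|\zeta_{t+1}(w')-\zeta_t(w)\|\le3dK\beta_t.
\end{equation}

A stage $t<L$ is specified by the following Lipschitz functions of $w$:
\begin{itemize}
\item a reward vector $r_t(w)\in[-2K,2K]^d$, with the convention $r_{t,0}=0$;
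\item a switch $\chi_t(w)\in[0,1]$ and a register update $f_t(w)\in[-K/2,K/2]^d$;
\item for each type $x$, an increasing list of $n_x\le N_a-1$ \emph{prices} $P_{x,i}(w)\in[-K,K]$.
\end{itemize}
Action $a$ buys the first $j=\min\{a,n_x\}$ \emph{units} on the list. Each unit shifts a little transition probability from type $0$ to a type $k(x)$, and we say that it is for coordinate $k(x)$. We set $k(x)=x$ for $x\ge1$ and $k(0)=1$. Type $0$ is offered units only when $d=1$. Precisely, at $z=\zeta_t(w)$ and with $\chi=\chi_t(w)$,
\begin{align*}
Q(\cdot|x,a,z)&=\chi\pi_t\one_x+\zeta_{t+1}(f_t(w))-\chi\pi_tz+\chi\beta_{t+1}j\,(\one_{k(x)}-\one_0),\\
R(x,a,z)&=r_{t,x}(w)-\delta\chi\beta_{t+1}\sum_{i\le j}P_{x,i}(w).
\end{align*}
The entries of $Q(\cdot|x,a,z)$ sum to one. By~\eqref{eq:cells}, each is at least $\omega_t/(8N_x)-4dK\beta_t\ge0$. At stage $L$ the reward is $r_{L,x}(w)$, with the same bounds and convention, and the next type is uniform for all $x$ and $a$.

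On the union of the cells, $R$ and $Q$ are Lipschitz and $|R|\le3K$. Extend each coordinate to a Lipschitz function on $\cZ$, and project on $[-3K,3K]$ and on $\cP(\cX)$ respectively. The resulting data do not depend on time. Rescaling $R$ affinely into $[0,1]$ divides all losses by $6K$, so we may work with the unscaled rewards.

Let $T\ge L$. A \emph{play} is a sequence $(z_t,\gamma_t)_{t\ge1}$ with $z_1$ in the first cell and $z_{t+1}=\phi(z_t,\gamma_t)$. Its relative values are $u_t(k)=V_t(k)-V_t(0)$ for $k=1,\dots,d$.

\begin{lemma}\label{lem:stage}
Every play has $z_t=\zeta_t(w_t)$ for some registers $w_1,\dots,w_L$, and $u_L=r_L(w_L)$. For $t<L$ and $1\le k\le d$ the following hold.
\begin{enumerate}
\item[(a)] $w_{t+1,k}-f_{t,k}(w_t)\in[0,3N_a]$, and it is zero if there are no units for coordinate $k$.
\item[(b)] $u_t(k)=r_{t,k}(w_t)+\delta\chi_t(w_t)F_{t,k}(u_{t+1}(k))$, where
\[
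F_{t,k}(s)=\pi_ts+\beta_{t+1}\sum_i(s-P_{k,i})^+-\beta_{t+1}\sum_i(s-P_{0,i})^+.
\]
All slopes of $F_{t,k}$ lie in $[1-\omega_t/2,1]$.
\item[(c)] Suppose that $\chi_t(w_t)=1$, that all prices for coordinate $k$ are at distance at least $\mu>0$ from $u_{t+1}(k)$, and that $g_t(x)\le\alpha\delta\beta_{t+1}\mu$ for all $x$. If exactly $i$ of these prices are below $u_{t+1}(k)$, then $|w_{t+1,k}-f_{t,k}(w_t)-i|\le0.05$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\bar j(x)$ be the mean number of units bought by type $x$. Averaging $Q$ over the population gives $z_{t+1}=\zeta_{t+1}(w_{t+1})$ with
\[
w_{t+1,k}=f_{t,k}(w_t)+\chi_t(w_t)\sum_{x:\,k(x)=k}N_xz_t(x)\bar j(x).
\]
The sum has at most two terms. With~\eqref{eq:cells} this gives (a), and $w_{t+1}\in[-K,K]^d$. At stage $L$ the continuation is the same for all types and actions, so $u_L=r_L(w_L)$.

For $t<L$, up to a term that does not depend on $x$ or $a$,
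\[
q_t(x,a;z_t,V_{t+1})=r_{t,x}+\delta\chi\pi_tV_{t+1}(x)+\delta\chi\beta_{t+1}\sum_{i\le j}\big(u_{t+1}(k(x))-P_{x,i}\big).
\]
It is optimal to buy the units priced below $u_{t+1}(k(x))$. This gives the formula in (b), and the slope bound follows from $N_a\beta_{t+1}\le\omega_t/4$.

In (c), a type with $k(x)=k$ loses at least $\delta\beta_{t+1}\mu$ by buying any other number of units, so it does so with probability at most $\alpha$. By~\eqref{eq:cells}, $N_xz_t(x)\bar j(x)$ is within $2\alpha N_a$ of the optimal number. The total error is at most $4\alpha N_a<0.05$.
\end{IEEEproof}

We will also use that $\prod_t(1-\omega_t/2)\ge1/2$.

\section{}\label{app:force}
Put $\tau=m+2$. Our games consist of an \emph{opening}, which is stages $1,\dots,\tau-1$, and an \emph{ending}, which is stages $\tau,\dots,L$. The ending offers many possible values of $u_\tau$. The opening forces $u_\tau$ to be within a tolerance $\rho\in(0,1/20]$ of the initial register.

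Let $\psi$ be the odd function that is $0$ on $[0,0.1]$, is $1$ on $[0.2,\infty)$, and is linear in between. We apply it to vectors coordinatewise. Put $\Delta=\prod_{t=2}^{\tau-1}\delta\pi_t\ge\delta^m/2$. The opening has $\chi_t\equiv1$ and the following data.
\begin{itemize}
\item Stage $1$ has $r_1=0$ and $f_{1,k}=-1/2$. Each type $k\ge1$ is offered one unit, at price $\Delta w_k$. Type $0$ is offered none.
\item Stage $2$ has $r_2(w)=-20\rho\Delta w$, $f_2(w)=\psi(w)$, and no units.
\item Stages $3,\dots,\tau-1$ have $r_t=0$, $f_t(w)=\clip(w)$, and no units.
\end{itemize}
By Lemma~\ref{lem:stage}, the registers at times $3,\dots,\tau$ all equal the \emph{signal} $y=\psi(w_2)\in[-1,1]^d$, and
\begin{equation}\label{eq:u2}
u_2=\Delta(u_\tau-20\rho w_2).
\end{equation}
Put $\mu_t=\rho\,\delta^{\tau-t-1}/2$. Call a play \emph{accurate} if
\begin{equation}\label{eq:acc}
g_t(x)\le\alpha\delta\beta_{t+1}\mu_t\qquad\text{for all }t<L\text{ and }x\in\cX.
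\end{equation}
The next lemma is proved in Appendix~\ref{app:endings}.

\begin{lemma}\label{lem:ending}
There is $L$ with $\tau<L\le\tau+1+\log_2M$ such that, for any weights, one can choose an ending, a tolerance $\rho\in[cM^{-1/D_-},1/20]$, and more than $M$ \emph{targets} in $[0,1]^d$ at mutual distances greater than $2\rho$, with the following property. For every accurate play, every target $h$ and every $k$, the error $e=u_\tau-h$ satisfies:
\begin{enumerate}
\item[(i)] $y_k=1$ implies $e_k\le\rho$, and $y_k=-1$ implies $e_k\ge-\rho$;
\item[(ii)] if $\|e\|\le5\rho$, then $y_k\ge0$ implies $e_k\le\rho$, and $y_k\le0$ implies $e_k\ge-\rho$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:force}
In the resulting game, every accurate play that starts at $\zeta_1(h)$, for a target $h$, has $\|u_\tau-h\|\le\rho$ and $y=0$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:u2}, $u_2(k)$ exceeds the stage-$1$ price by $\Delta(e_k-20\rho w_{2,k})$. Also $\Delta\rho\ge\mu_1$. If $e_k-20\rho w_{2,k}\ge\rho$, then Lemma~\ref{lem:stage}(c) gives $w_{2,k}\ge0.45$, and so $e_k\ge10\rho$. In the same way, $e_k-20\rho w_{2,k}\le-\rho$ gives $w_{2,k}\le-0.45$ and $e_k\le-10\rho$. The only other case is $|e_k-20\rho w_{2,k}|<\rho$. In all three cases,
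\[
e_k\ge5\rho\ \Rightarrow\ y_k=1,\qquad e_k\ge\rho\ \Rightarrow\ y_k\ge0,\qquad|e_k|\le\rho\ \Rightarrow\ y_k=0,
\]
and the same holds with $(e,y)$ replaced by $(-e,-y)$. The first implication and (i) give $\|e\|<5\rho$. The second and (ii) then give $\|e\|\le\rho$. The third gives $y=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Note that $T\ge L$. Let $\sigma$ be an $(m,M)$-strategy, and suppose that its plays from the states $\zeta_1(h)$ are accurate for all targets $h$. By Lemma~\ref{lem:force}, they all have the window $o_\tau=(\zeta_3(0),\dots,\zeta_\tau(0))$. There are more than $M$ targets, so two of these plays also share $s_\tau$. They then coincide from time $\tau$ on, and have the same $u_\tau$. This vector is within $\rho$ of two different targets, which is impossible.

Hence one of the plays violates~\eqref{eq:acc}. That is, for some $t<L$ and some $x$,
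\[
g_t(x)>\tfrac12\alpha\kappa\,\omega_{t+1}\,\rho\,\delta^{m+2-t}.
\]
For $\mathbb{G}$, take $\omega_t=(1-\delta)\delta^{t-1}$. By~\eqref{eq:loss}, $\Reg(\sigma)\ge g_t(x)\ge c\rho\delta^m$. For $\mathbb{G}'$, take $\omega_t=1/L$. A player who obeys $\sigma$ and has $X_1\sim z_1$ has $X_t\sim z_t$. So~\eqref{eq:loss} and~\eqref{eq:cells} give $\Expl(\sigma)\ge\delta^{t-1}z_t(x)g_t(x)\ge c\rho\delta^m/L$. Finally, $\rho\ge cM^{-1/D_-}$ and $L\le4(m+\log_2M)$.
\end{IEEEproof}

\section{}\label{app:endings}
We prove Lemma~\ref{lem:ending} by giving two endings. The first attains the exponent $D'=\min\{d,\log B_-/\log(1/\delta)\}$. The second attains $d-1$ when $d\ge2$. This suffices, because $D_-=\max\{D',d-1\}$.

\subsection{An ending with repeated branching}
Here the purchases at successive stages spell out the base-$b$ digits of each coordinate of $u_\tau$. Let $n$ be the least integer with $b^{nd}>M$, so that $1\le n\le1+\log M/(d\log b)$. Put
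\[
L=\tau+n,\qquad\ell_L=b^{-1}\min\{1,(\delta b)^{-n}\},\qquad\rho=\frac{\ell_L\delta^n}{40}=\frac{\min\{\delta,1/b\}^n}{40b}.
\]
Then $cM^{-1/D'}\le\rho\le1/20$.

\paragraph*{Prices}
Proceed backwards through $t=L-1,\dots,\tau$. The prices for each coordinate $k$ at stage $t$ are $\ell_{t+1},2\ell_{t+1},\dots,(b-1)\ell_{t+1}$. If $d\ge2$, they are all offered to type $k$. If $d=1$, the first $N_a-1$ are offered to type $1$ and the others to type $0$. The function $S_t=\delta F_{t,k}$ does not depend on $k$, is strictly increasing, and vanishes at $0$. Set $\ell_t=S_t(b\ell_{t+1})$, so that $S_t$ maps $[0,b\ell_{t+1}]$ onto $[0,\ell_t]$. Since $\ell_t\le\delta b\ell_{t+1}$, we have $b\ell_t\le1$ for all $t$.

\paragraph*{Other data}
Let $I=\{0,\dots,b-1\}$, and let $\iota(s)$ be an element of $I$ nearest to $s$. Let $\xi:\R\to[-1,1]$ be Lipschitz, with $\xi(s)=\psi(s-\iota(s))$ when $\dist(s,I)\le0.3$. Put
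\[
G(s)=\sum_{i\in I}\frac{1+\psi(s-i)}2\in[0,b].
\]
Then $G(s)=\iota(s)+(1+\xi(s))/2$ if $\dist(s,I)\le0.3$, and $G(s)$ is an integer if $\dist(s,I)\ge0.2$. Let $\chi:\R^d\to[0,1]$ be Lipschitz, equal to $1$ when $\max_k\dist(w_k,I)\le0.2$ and to $0$ when $\max_k\dist(w_k,I)\ge0.3$. For $\tau\le t<L$ set
\[
\chi_t=\chi,\qquad f_{t,k}(w)=4N_a\xi(w_k),\qquad r_{t,k}(w)=\ell_t\big[(1-\chi(w))G(w_k)+\chi(w)\iota(w_k)\big],
\]
and let $r_{L,k}(w)=\ell_LG(w_k)$. These functions are Lipschitz, because $\chi$ vanishes near the jumps of $\iota$. At stage $\tau$ only, we evaluate the data at $-1/5$ times the register, and accordingly write $w_\tau=-y/5$ in this subsection.

By Lemma~\ref{lem:stage}(b), for $\tau\le t<L$,
\begin{equation}\label{eq:tree}
u_t(k)=(1-\chi(w_t))\,\ell_tG(w_{t,k})+\chi(w_t)\big[\ell_t\iota(w_{t,k})+S_t(u_{t+1}(k))\big].
\end{equation}
By backward induction, $0\le u_t(k)\le b\ell_t$ in every play. We claim that, for $\tau\le t\le L$,
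\begin{equation}\label{eq:sat}
\dist(w_{t,k},I)\ge0.2\quad\Longrightarrow\quad u_t(k)=\ell_tG(w_{t,k})\in\ell_t\mathbb{Z}.
\end{equation}
This is clear if $t=L$ or $\chi(w_t)=0$. Otherwise $\xi(w_{t,k})=\pm1$. If it is $1$, Lemma~\ref{lem:stage}(a) gives $w_{t+1,k}\ge4N_a\ge b$. Then $\chi(w_{t+1})=0$ and $u_{t+1}(k)=b\ell_{t+1}$. If it is $-1$, then $w_{t+1,k}\le-N_a$, so $\chi(w_{t+1})=0$ and $u_{t+1}(k)=0$. In both cases the square bracket in~\eqref{eq:tree} equals $\ell_tG(w_{t,k})$, which proves~\eqref{eq:sat}.

\paragraph*{Targets}
For a word $(i_{\tau+1},\dots,i_L)\in I^n$, put $i_\tau=0$ and define functions of $s\in[0,1]$ by
\[
\Phi_L(s)=\ell_L(i_L+s),\qquad\Phi_t(s)=\ell_ti_t+S_t(\Phi_{t+1}(s)).
\]
The function $\Phi_t$ maps $(0,1)$ into $(i_t\ell_t,(i_t+1)\ell_t)$. By Lemma~\ref{lem:stage}(b), its slopes are at least
\begin{equation}\label{eq:slope}
\ell_L\delta^{L-t}/2=20\rho\,\delta^{\tau-t}.
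\end{equation}
For $0<s<1$, the number $\Phi_t(s)$ determines $i_t$ and $\Phi_{t+1}(s)$. Hence different words give disjoint intervals $\Phi_\tau((0,1))$, and their points $\Phi_\tau(1/2)$ are at least $20\rho$ apart. The targets are the $b^{nd}$ vectors whose coordinates are such points. They lie in $(0,\ell_\tau)^d$.

\paragraph*{Proof of (i)}
If $y_k=1$, then $w_{\tau,k}=-0.2$, and~\eqref{eq:sat} gives $u_\tau(k)=0<h_k$. If $y_k=-1$, it gives $u_\tau(k)=\ell_\tau>h_k$.

\paragraph*{Proof of (ii)}
Let $i^k_t$ and $\Phi^k_t$ belong to the word of $h_k$, and suppose $\|e\|\le5\rho$. By~\eqref{eq:slope}, $u_\tau(k)=\Phi^k_\tau(s_k)$ for some $s_k\in[1/4,3/4]$.

Suppose that $u_t(k)=\Phi^k_t(s_k)$ for all $k$. Then no coordinate of $u_t$ is a multiple of $\ell_t$. By~\eqref{eq:sat}, $\dist(w_{t,k},I)<0.2$ for all $k$, and so $\chi(w_t)=1$. If $t<L$, then~\eqref{eq:tree} gives $\iota(w_{t,k})=i^k_t$ and $u_{t+1}(k)=\Phi^k_{t+1}(s_k)$. By induction, the supposition holds for all $t$ from $\tau$ to $L$. At $t=L$ it gives $\iota(w_{L,k})=i^k_L$ and $\xi(w_{L,k})=2s_k-1$.

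For $\tau\le t<L$, \eqref{eq:slope} shows that $u_{t+1}(k)$ is at distance at least $5\rho\delta^{\tau-t-1}\ge\mu_t$ from the multiples of $\ell_{t+1}$. Exactly $i^k_{t+1}$ prices lie below it. The play is accurate, so Lemma~\ref{lem:stage}(c) gives
\[
\big|w_{t+1,k}-i^k_{t+1}-4N_a\xi(w_{t,k})\big|\le0.05.
\]
If $\xi(w_{t+1,k})>0$, then $w_{t+1,k}-i^k_{t+1}>0.1$, and therefore $\xi(w_{t,k})>0$.

Now suppose $e_k>0$. Then $s_k>1/2$, so $\xi(w_{L,k})>0$. Going back to time $\tau$ gives $\xi(-y_k/5)>0$, and hence $y_k<0$. In the same way, $e_k<0$ implies $y_k>0$. This proves (ii).

\subsection{An ending with one indifferent type}
Let $d\ge2$. Here type $1$ is nearly indifferent, and its mixing probability encodes the values of types $2,\dots,d$. Put
\[
L=\tau+1,\qquad n=\lfloor M^{1/(d-1)}\rfloor+1,\qquad\Lambda=\delta\pi_\tau,\qquad\rho=\frac{\Lambda}{20n}.
\]
Then $cM^{-1/(d-1)}\le\rho\le1/20$. The targets are $h=(0,\Lambda\hat h)$, where $\hat h=(\hat h_2,\dots,\hat h_d)$ ranges over $\{1/n,2/n,\dots,1\}^{d-1}$. There are $n^{d-1}>M$ of them, at mutual distances at least $20\rho$.

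Choose numbers $s_h\in[-1/4,1/4]$ and $\nu>0$ such that the intervals $[s_h-\nu,s_h+\nu]$ are disjoint. Choose a Lipschitz map $\Gamma=(\Gamma_2,\dots,\Gamma_d):\R\to[0,1]^{d-1}$ that equals $\hat h$ on the interval around $s_h$. Choose a Lipschitz map $J:\R^{d-1}\to[-1/4,1/4]$ that equals $s_h$ within distance $1/(4n)$ of $\hat h$.

At stage $\tau$, let $\chi_\tau=1$, $r_\tau=0$, $f_{\tau,1}=-1/2$, and $f_{\tau,k}(w)=\clip(w_k)$ for $k\ge2$. The only unit is offered to type $1$, at price $0$. At stage $L$, let
\[
r_{L,k}(w)=\Gamma_k(w_1)-w_k\quad(k\ge2),\qquad
r_{L,1}(w)=\clip\Big(\frac{J(r_{L,2}(w),\dots,r_{L,d}(w))-w_1}{\nu}\Big).
\]

Consider an accurate play, and write $w=w_L$ and $r=r_L(w)=u_L$. If $r_1\ge\mu_\tau$, then Lemma~\ref{lem:stage}(c) gives $w_1\ge0.45$. This makes $r_1$ negative, a contradiction. The case $r_1\le-\mu_\tau$ is excluded in the same way. Hence $|r_1|<\mu_\tau=\rho/(2\delta)<1$. By Lemma~\ref{lem:stage} and the definition of $r_{L,1}$, for every target $h$,
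\[
|e_1|\le\delta|r_1|<\rho,\qquad|J(r_2,\dots,r_d)-w_1|<\nu,\qquad e_k=\Lambda\big(\Gamma_k(w_1)-y_k-\hat h_k\big)\quad(k\ge2).
\]
The first bound gives (i) and (ii) for $k=1$. For $k\ge2$, (i) holds because $\Gamma_k(w_1)$ and $\hat h_k$ lie in $[0,1]$. If $\|e\|\le5\rho$, then $(r_2,\dots,r_d)$ is within $1/(4n)$ of $\hat h$, so $|s_h-w_1|<\nu$ and $\Gamma(w_1)=\hat h$. Thus $e_k=-\Lambda y_k$ for $k\ge2$, which gives (ii). This completes the proof of Lemma~\ref{lem:ending}.\hfill$\blacksquare$

\end{document}
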